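# The Memory of a Minimax Filter is Set by the Convex Hull of the Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much an adaptive filter must remember to be $H^\infty$ optimal, that is, to have unit energy gain from disturbances to prediction errors, when the model is nonlinear in its weights. For filters with continuous updates and models bounded in the input, the least number of state variables is exactly the dimension of the convex hull of the model. For a sigmoid network trained on $M$ distinct patterns this number is $M$, however few weights the network has.

For digital filters run for $T$ steps on a Lipschitz model with compact input and weight sets, and allowed an additive penalty of order at least $\log T$, we characterize the least number of bits by a shattering dimension of the convex hull, up to logarithmic factors in size and scale. With a logarithmic penalty it is $T^{(n-1)/(n+2)+o(1)}$ for one rectified linear unit with $n\ge3$ weights. By contrast, for $1/T\le\kappa\le1$, energy gain $1+\kappa$ is attained on every such model with $O(\kappa^{-1}\log^5T)$ bits. For the rectified unit and long horizons the factor $\kappa^{-1}$ is necessary. Our digital filters are not computationally efficient.

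## 1 Introduction

A basic task in adaptive filtering is to predict the output $h(x_i,w)$ of a model with unknown weights $w$ from disturbed observations of its earlier outputs. The data arrive one at a time and are usually too many to keep, so the filter must work from a summary. When the model is linear, the LMS algorithm [1] keeps one number per weight. Hassibi, Sayed and Kailath [2] showed that this is enough for minimax optimality: the prediction error energy of LMS is at most the disturbance energy plus a penalty for the initial guess.

For nonlinear models they gave a local result for backpropagation, and left open which models admit an exact solution [2, Problem 2]. Hassibi and Kailath [3] then derived globally optimal estimators for neural networks, but these are infinite-dimensional. Recent horizon-free error bounds for networks [4] concern noise-free data and place no limit on storage. The real-time applications that motivate [2] therefore raise a further question: which nonlinear models have a *recursive* minimax filter, and how large must it be?

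In this paper we show that the answer is governed by the convex hull of the model.

- For models bounded in the input, a continuous filter with $k$ state variables can have unit gain if, and only if, the convex hull has dimension at most $k$ (Theorem 1). LMS on a basis of features is then an optimal filter of least order. On an infinite input set, no such filter is optimal for a sigmoid network.
- For digital filters and Lipschitz models on compact sets, a shattering dimension of the convex hull gives the number of bits, up to logarithms, once the penalty is at least logarithmic in the horizon (Theorem 3). For a single rectified unit with at least three weights, this number is a power of the horizon (Theorem 5).
- In the same setting, any fixed gain above one needs only polylogarithmic memory (Theorem 4).

Finite-dimensional filters are known not to exist for some conditional statistics [5], and continuous exact summaries of loss functions are studied in [6]. Such results concern the reproduction of a prescribed quantity. Optimal $H^\infty$ filters are far from unique, so we must argue from performance alone. Memory bounds for regret against finitely many experts appear in [8], and the exponent in Theorem 5 corresponds to the one found in [9] for storing an $\ell_1$ norm approximately.

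We borrow the use of the Borsuk–Ulam theorem against continuous encodings [7], exponential weighting [10], the merging of summaries along a binary counter [11], and discrepancy methods for thinning a sample [12, 13].

## 2 Minimax Filters of Finite Order

### 2.1 Formulation of the Problem

The observations are
$$d_i=h(x_i,w)+v_i,\qquad i\ge0,$$
with known inputs $x_i\in X$, unknown weights $w\in\Omega\subset\mathbb R^n$, and arbitrary real disturbances $v_i$. A *filter* starts from a fixed state $s_{-1}$ and computes
$$z_i=G_i(s_{i-1},x_i),\qquad s_i=F_i(s_{i-1},x_i,d_i).$$
Its prediction error is $e_i=h(x_i,w)-z_i$ and its residual is $r_i=d_i-z_i=e_i+v_i$. It has *gain* $\gamma$, with finite *penalty* $P(\cdot)$, if
$$\sum_{i<T}e_i^2\le P(w)+\gamma^2\sum_{i<T}v_i^2 \tag{1}$$
for all $T$, inputs, weights and disturbances. The criterion of [2] has $P(w)=\gamma^2\mu^{-1}|w-w_{-1}|^2$. Our lower bounds allow any penalty, and the prediction need not come from a weight estimate.

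As in [2], $\gamma<1$ is impossible once two weight vectors disagree at some input. Repeat that input and set $d_i=z_i$. Then $|e_i|=|v_i|$, and the error energy diverges for one of the two vectors. A filter with $\gamma=1$ is thus optimal, and we assume $\gamma\ge1$ throughout.

**Definition 1 (Order)** *A filter has order $k$ if its states lie in $\mathbb R^k$ and, for each fixed input, $F_i$ and $G_i$ are continuous in the state and the observation.* ■

Some regularity is needed, since otherwise one real number could encode the whole past. The definition covers backpropagation on smooth networks of any size, its momentum variants, extended Kalman filters and recurrent networks used as learners.

**Problem 1 (Least Order)** *Find the least order of a filter with unit gain.* ■

### 2.2 Main Result

Let $\rho\le\infty$ be the dimension of the space of functions on $X$ spanned by the differences $h(\cdot,w)-h(\cdot,w')$. This is the dimension of the convex hull of the model.

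**Theorem 1 (Least Order)** *Suppose each $h(\cdot,w)$ is bounded on $X$. A filter of order $k$ with unit gain exists if, and only if, $k\ge\rho$. When $X$ is finite, the condition is necessary even for a filter designed only for one cyclic presentation of $X$.* ■

In other words, a finite-order minimax filter exists exactly when the model is linear in finitely many fixed features, with coefficients that may depend nonlinearly on $w$. Necessity follows from a quantitative statement.

**Theorem 2 (Gap)** *Let $M$ patterns be presented cyclically. Choose weights $w_1,\dots,w_m$ and write their response vectors in $\mathbb R^M$ as $\bar h+a_l$, with $\sum_la_l=0$. Put $A=\frac1m\sum_l|a_l|^2$. Suppose that $\beta>0$ and that*
$$\frac1m\sum_l|a_l^Tp|\ge\beta\|p\|_1$$
*for all $p$ in a subspace $U$ of dimension $k+1$. Then every filter of order $k$ that satisfies (1) on this input sequence has*
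$$\gamma^2\ge1+\frac{\beta^2}{4A}.$$
■

A filter with too few states must confuse two data records, and the disturbance can select whichever is worse for the true weights. The difficulty is that the filter might recover this loss by reacting sharply to the data. We therefore first lead it to a state where its penalty is almost used up. There, (1) itself limits how sharply it can react.

**Proof of Theorem 2:** Call a *stage* a number of completed passes together with a state reachable after that many passes. For a stage $\sigma$, let $J_l(\sigma)$ be the supremum of $\sum(e_i^2-\gamma^2v_i^2)$, computed for $w_l$, over all data records leading to $\sigma$. By (1), $J_l\le P(w_l)$. Fix $\epsilon>0$ and a stage $\sigma$ at which $\frac1m\sum_lJ_l$ is within $\epsilon$ of its supremum over all stages.

Starting from $\sigma$, let the next pass have observations $\bar h+u$ and predictions $\bar h+y$. Each $y_i$ is a continuous function of $u_1,\dots,u_{i-1}$. Put
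$$p=\gamma^2u-y,\qquad Q=\gamma^2|u|^2-|y|^2.$$
Solving successively for $u_1,u_2,\dots$ shows that $u\mapsto p$ is a homeomorphism of $\mathbb R^M$. For $w_l$, the pass contributes
$$g_l(p)=|a_l-y|^2-\gamma^2|u-a_l|^2=-Q-(\gamma^2-1)|a_l|^2+2a_l^Tp. \tag{2}$$
If $p$ and $p'$ lead to the same stage $\sigma'$, then $J_l(\sigma')\ge J_l(\sigma)+\max\{g_l(p),g_l(p')\}$ for every $l$. By the choice of $\sigma$,
$$\frac1m\sum_l\max\{g_l(p),g_l(p')\}\le\epsilon. \tag{3}$$
Taking $p'=p$ gives $Q\ge-\eta^2$ for every $u$, where $\eta=\sqrt{\epsilon+(\gamma^2-1)A}$.

We next bound $Q$ from above. Let
$$S_i=\eta^2+\sum_{j<i}(\gamma^2u_j^2-y_j^2).$$
Apply $Q\ge-\eta^2$ to the record in which $u_i,\dots,u_M$ are replaced by zero. This leaves $y_1,\dots,y_i$ unchanged and gives $y_i^2\le S_i$. Therefore
$$S_{i+1}=S_i+\gamma^{-2}(p_i+y_i)^2-y_i^2\le\big(\sqrt{S_i}+|p_i|\big)^2,$$
so that $\eta^2+Q=S_{M+1}\le(\eta+\|p\|_1)^2$. In particular $Q\le3\eta^2$ when $\|p\|_1=\eta$.

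The set $\{p\in U:\|p\|_1=\eta\}$ is a symmetric $k$-sphere, and the state after the pass maps it continuously into $\mathbb R^k$. By the Borsuk–Ulam theorem, some $p$ and $-p$ on it lead to the same state. For this pair, (2) and (3) give
$$-3\eta^2-(\gamma^2-1)A+2\beta\eta\le\epsilon.$$
That is, $2\beta\eta\le4\eta^2$, or $\eta^2\ge\beta^2/4$. Now let $\epsilon\to0$. ■

**Proof of Theorem 1:** If $\rho>k$, choose finitely many inputs and weights such that the $a_l$ span at least $k+1$ dimensions. When $X$ is finite, use all of it. Take $U$ inside this span. Then $\frac1m\sum_l|a_l^Tp|$ is a norm on $U$, so Theorem 2 applies and gives $\gamma>1$.

If $\rho<\infty$, fix $w_{-1}\in\Omega$ and write
$$h(x,w)=h(x,w_{-1})+\phi(x)^T\xi(w),$$
where $\phi:X\to\mathbb R^\rho$ lists a basis of the span of the differences. Choose $\mu>0$ with $\mu|\phi|^2\le1$ and run LMS from $s_{-1}=0$:
$$z_i=h(x_i,w_{-1})+\phi(x_i)^Ts_{i-1},\qquad s_i=s_{i-1}+\mu r_i\phi(x_i).$$
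Then
$$\mu^{-1}|\xi-s_i|^2-\mu^{-1}|\xi-s_{i-1}|^2\le r_i^2-2r_ie_i=v_i^2-e_i^2.$$
Summing gives the LMS bound of [2], which is (1) with $\gamma=1$ and $P(w)=\mu^{-1}|\xi(w)|^2$. ■

### 2.3 Examples

*Sigmoid networks.* Consider a layered tanh network with biases, of any depth and widths, with $\Omega$ any nonempty open set. On any $M$ distinct patterns, $\rho=M$.

To see this, suppose $\sum_jc_jh(x_j,w)$ is constant on $\Omega$. By analyticity it is constant on $\mathbb R^n$. Choose $a$ so that the numbers $a^Tx_j$ are distinct, and keep a single chain of units beginning with $\tanh(t(a^Tx-b))$. As $t\to\infty$, the output tends to a nonconstant step function of $a^Tx-b$. Moving $b$ past $a^Tx_j$ changes only the $j$th response, so $c_j=0$.

Thus an optimal filter needs one state variable per training pattern, even for a single unit whose weights are known to lie in a tiny ball.

*A rectified unit.* Let $h(x,w)=(x^Tw)_+$ with $n\ge3$. Take $w_0\ne0$, $0<t\le|w_0|$, and $m\ge2$ equally spaced unit vectors $b_j$ in a plane orthogonal to $w_0$. Put
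$$w_j=w_0+tb_j,\qquad x_j=\tfrac12\big(b_j-t\cos(2\pi/m)\,w_0/|w_0|^2\big).$$
Then $|x_j|\le1$ and
$$h(x_j,w_l)=\tau\,\mathbf 1\{j=l\},\qquad \tau=t\sin^2(\pi/m). \tag{4}$$
With $m=k+2$ and $U=\{p:\sum_jp_j=0\}$, we have $\beta=\tau/m$ and $A\le\tau^2$. Hence
$$\gamma^2\ge1+\frac1{4(k+2)^2}.$$
This does not depend on $t$. When all inputs in the unit ball are allowed, shrinking the neighborhood of admissible weights does not bring the gain of an order-$k$ filter close to one.

### 2.4 Further Remarks

The vector $\xi(w)$ is a linear function of finitely many differences $h(x_j,w)-h(x_j,w_{-1})$. If $h$ is Lipschitz in $w$, the LMS penalty is therefore at most a constant times $|w-w_{-1}|^2$. For such models Theorem 1 also holds for the quadratic criterion of [2], when its parameter $\mu$ is small enough.

Theorem 1 does not conflict with the local statement of [2], which concerns gain $1+\epsilon$ on a neighborhood depending on $\epsilon$ and on the input sequence.

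## 3 Minimax Filters with Finitely Many Bits

### 3.1 Formulation of the Problem

A digital filter need not be continuous. It may, for instance, choose which examples to store. We now drop continuity and count bits.

In this section $X$ and $\Omega$ are compact subsets of Euclidean spaces, $h$ is Lipschitz in $(x,w)$, and $|h|\le1$. The letters $c,C$ denote positive constants that depend only on the model and may change from line to line.

**Problem 2 (Least Number of Bits)** *Given a horizon $T\ge2$, a constant penalty $P>0$ and $\kappa\ge0$, find the least $B=B_\kappa(T,P)$ such that a filter with at most $2^B$ states satisfies (1) at that horizon with $\gamma^2=1+\kappa$.* ■

Only the state carried between steps is counted. Let $K$ be the convex hull of the model, that is, the set of mixtures $f=\int h(\cdot,w)\,d\pi(w)$ over probability measures $\pi$ on $\Omega$.

**Definition 2 (Independent Inputs)** *Inputs $x_1,\dots,x_N$ are $\epsilon$-independent if, for all $a\in\mathbb R^N$,*
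$$\max_w\sum_ja_jh(x_j,w)-\min_w\sum_ja_jh(x_j,w)\ge2\epsilon\|a\|_1.$$
*The largest such $N$ is denoted by $D(\epsilon)$.* ■

The left side is the support function of $K-K$ restricted to these inputs. Independence therefore says that this restriction contains the cube $[-2\epsilon,2\epsilon]^N$. Thus $D$ is a fat-shattering dimension [14] of the symmetrized convex hull.

### 3.2 Main Results

**Theorem 3 (Memory at Unit Gain)** *For every $P>0$,*
$$B_0(T,P)\ge\tfrac1{12}D\big(6\sqrt{P/T}\big)-1.$$
*If $C\log T\le P\le T$, then*
$$B_0(T,P)\le C\log^2T\,\Big[1+D\Big(\frac{c\sqrt{P/T}}{\log^2T}\Big)\Big].$$
■

**Theorem 4 (Memory Above Unit Gain)** *If $1/T\le\kappa\le1$ and $P\ge C\log T$, then*
$$B_\kappa(T,P)\le C\kappa^{-1}\log^5T.$$
■

The reason for the contrast appears when we average (1) over $w\sim\pi$ with the data fixed. Writing $V_\pi(x)$ for the variance of $h(x,w)$, we obtain
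$$\sum_i(f(x_i)-z_i)^2\le P+\gamma^2\sum_i(d_i-f(x_i))^2+\kappa\sum_iV_\pi(x_i). \tag{5}$$
At $\kappa=0$, a filter for the model is automatically a filter for all of $K$, so it must be able to learn every mixture. At $\kappa>0$ it need only learn mixtures coarsely.

We shall use the Gilbert–Varshamov bound: $\{\pm1\}^N$ contains at least $e^{N/8}$ vectors, any two of which differ in at least $N/4$ places.

**Lemma 1 (Packing)** *Let $\nu$ be a probability measure on $X$, measure distances in $L^2(\nu)$, and let $B=B_\kappa(T,P)$.*

*(a) A family of mixtures with $\int V_\pi\,d\nu\le V$ and pairwise squared distances greater than $8(P/T+\kappa V)$ has fewer than $2^{B+1}$ members.*

*(b) If $\kappa=0$, a subset of $K-K$ with pairwise distances at least $12\sqrt{P/T}$ has fewer than $4^{B+1}$ members.*

*(c) If $\kappa=0$ and $K-K$ contains an $N$-dimensional ball of radius $24\sqrt{P/T}$, then $B\ge N/2-1$.* ■

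**Proof of Lemma 1:** Put $\delta^2=2(P/T+\kappa V)$. Draw the inputs independently from $\nu$ and set $d_i=f(x_i)$. By (5), the expected value of $\sum_i(f(x_i)-z_i)^2$ is at most $T\delta^2/2$.

At time $i$ there are at most $2^B$ predictors $G_i(s,\cdot)$, and each is within $\delta$ of at most one member. Among $2^{B+1}$ members, at least half would be farther than $\delta$ from all of them. Since $x_i$ is independent of $s_{i-1}$, the expected sum, averaged over these members, would exceed $T\delta^2/2$. This proves (a).

For $\kappa=0$, a maximal separated family covers $K$ by fewer than $2^{B+1}$ balls of radius $2\delta$. So $K-K$ is covered by fewer than $4^{B+1}$ balls of radius $4\delta<6\sqrt{P/T}$, which gives (b). For (c), a volume comparison shows that the ball contains $2^N$ points separated by half its radius. ■

For the upper bounds, fix a finite set $W\subset\Omega$ and put $\lambda=1/128$ and $L=\lceil\log_2T\rceil+1$.

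A *rule* assigns a prediction $z$ to each probability vector $\pi$ on $W$ and each input $x$. After seeing $d$, it produces two functions on $W$, a score $\psi$ and a reserve $\zeta>0$, such that
$$\mathbb E_\pi e^{\lambda\psi}\le1. \tag{6}$$
The rule has a *$b$-bit code* if there is a list of at most $2^b$ pairs of functions with the following property. Every convex combination $(\psi,\zeta)$ of pairs produced by the rule is within $\zeta(w)/(10L)$ of some listed pair, in both components and at every $w$. The reserve will pay for rounding.

**Lemma 2 (From Codes to Filters)** *If a rule has a $b$-bit code, then some filter with $Lb$ bits applies the rule at every step and guarantees*
$$\sum_{i<T}\big(\psi_i(w)-2\zeta_i(w)\big)\le\lambda^{-1}\log|W|\qquad\text{for all }w\in W.$$
■

**Proof of Lemma 2:** Group the convex combinations by their listed pair, and choose one representative from each group. *Rounding* replaces $(\psi,\zeta)$ by its representative $(\psi',\zeta')$, which is again a convex combination. We have $\zeta'\le\frac{11}9\zeta$, and therefore
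$$|\psi'-\psi|+2|\zeta'-\zeta|\le\frac{3(\zeta+\zeta')}{10L}\le\frac\zeta L. \tag{7}$$

Each new pair has level $0$ and count $1$. It is rounded and raised to level $1$. Whenever two pairs share a level, they are averaged, their counts are added, and the result is rounded and raised one level. This is a binary counter. It stores at most one representative at each level $1,\dots,L$, and the occupied levels and their counts are determined by the time.

To a pair at level $j$ with count $t$ assign
$$\text{upper value }\ t\Big(\psi-\frac jL\zeta\Big),\qquad \text{lower value }\ t\Big(\psi-\Big(2-\frac jL\Big)\zeta\Big).$$
The upper value is at least the lower one, and averaging preserves the total of each. By (7), rounding and raising cannot increase the upper value or decrease the lower value. The total upper value $S_i$ after step $i$, with $S_{-1}=0$, thus satisfies
$$S_i\le S_{i-1}+\psi_i,\qquad S_{T-1}\ge\sum_{i<T}(\psi_i-2\zeta_i).$$
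At step $i$, apply the rule with $\pi$ proportional to $e^{\lambda S_{i-1}}$. By (6), $\sum_we^{\lambda S_i(w)}$ never increases from its initial value $|W|$. The claim follows. ■

The next lemma converts a bound on $D$ into short descriptions.

**Lemma 3 (Thinning)** *Let $X_0\subset X$ have at most $N$ points, where $N\ge8$. For every $a\in\mathbb R^{X_0}$ there is an $a'$ with at most $D(\epsilon)$ nonzero entries and $\|a'\|_1\le4\|a\|_1$ such that, on $W$, the function $\sum_x(a_x-a'_x)h(x,\cdot)$ is within*
$$38\,\epsilon\|a\|_1\sqrt{\log N\,\log(8|W|)}$$
*of a constant.* ■

**Proof of Lemma 3:** Assume $\|a\|_1=1$. Repeat the following step while $a$ has more than $D(\epsilon)$ nonzero entries and $\|a\|_1\le4$.

The support of $a$ is not $\epsilon$-independent. Hence there is $b\ne0$ on this support for which $\sum_xb_xh(x,\cdot)$ is within $\epsilon\|b\|_1$ of a constant. Scale $b$ so that $|b_x|\le|a_x|$ everywhere, with equality somewhere on the support. Replace $a$ by $a\pm b$, using a fair coin.

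Each step removes an entry with probability at least $1/2$, so the process stops almost surely. No entry changes sign, so $\|a\|_1$ is a nonnegative martingale. It ever exceeds $4$ with probability at most $1/4$.

Let $q=1-1/\log N\ge1/2$. Initially $\sum_x|a_x|^q\le N^{1-q}=e$. By the binomial series and the Cauchy–Schwarz inequality, a step decreases this sum in expectation by at least
$$\frac{q(1-q)}2\sum_{x:\,a_x\ne0}|a_x|^{q-2}b_x^2\ \ge\ \frac{\|b\|_1^2}{4\log N\sum_x|a_x|^{2-q}}\ \ge\ \frac{\|b\|_1^2}{64\log N}.$$
So the sum $V$ of $\|b\|_1^2$ over all steps has mean at most $64e\log N$. It exceeds $V_0=700\log N$ with probability at most $1/4$.

After the constants are subtracted, the accumulated change at a fixed $w$ is a martingale with symmetric increments of size at most $\epsilon\|b\|_1$. The exponential martingale bound shows that it ends above $t$ in absolute value, with $V\le V_0$, with probability at most $2\exp(-t^2/(2\epsilon^2V_0))$. For $t=\epsilon\sqrt{2V_0\log(8|W|)}$, the union over $W$ has probability at most $1/4$. Some outcome avoids all three exceptional events. ■

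In both constructions below we first clip $d_i$ to $[-1,1]$, which can only decrease $|v_i|$. The predictions will lie in $[-1,1]$, so $|e_i|,|v_i|,|r_i|\le2$. We choose $W$, with $\log|W|\le C\log T$, so that each $h(\cdot,w)$ is uniformly within $1/T$ of one with weights in $W$. Passing from $W$ to $\Omega$ then adds at most $12$ to the penalty.

**Proof of Theorem 3:** For the lower bound, put $\epsilon=6\sqrt{P/T}$ and let $\nu$ be uniform on $N=D(\epsilon)$ independent inputs. The cube $[-2\epsilon,2\epsilon]^N$ has $e^{N/8}$ vertices at mutual distance at least $2\epsilon$. Lemma 1(b) gives $e^{N/8}<4^{B+1}$, so $B\ge N/12-1$.

For the upper bound, put $\delta^2=P/(4T)$ and use the rule
$$z=\mathbb E_\pi h(x,\cdot),\qquad \psi=2re-\tfrac12r^2,\qquad \zeta=\tfrac14r^2+\delta^2,$$
where $e=h(x,\cdot)-z$ and $r=d-z$. Hoeffding's lemma gives $\mathbb E_\pi\exp(2\lambda re)\le\exp(2\lambda^2r^2)$, so (6) holds. Moreover
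$$e^2-v^2=\psi-2\zeta+2\delta^2.$$
Lemma 2 therefore yields unit gain with penalty $C\log T+P/2\le P$.

It remains to find a code. Since $r^2/4+\delta^2\ge\delta|r|$, every convex combination has the form
$$\psi=2\sum_xa_xh(x,\cdot)+\text{const},\qquad \zeta=\text{const}\ge\max\{\delta\|a\|_1,\delta^2\},$$
with $\|a\|_1\le2$ and bounded constants. Move the inputs to a $T^{-C}$-net $X_0$, for which $\log|X_0|\le C\log T$, and apply Lemma 3 with $\epsilon=c\delta/\log^2T$. After its constant is adjusted, $\psi$ has changed by at most $\zeta/(20L)$.

Record the at most $D(\epsilon)$ remaining inputs, their coefficients and the two constants. As $\zeta\ge1/T$, using $C\log T$ bits for each keeps the further error below $\zeta/(20L)$. This is a code with $C(1+D(\epsilon))\log T$ bits. ■

For Theorem 4 we trim the prediction, so that unlikely weights with large errors cannot make the scores expensive to store.

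**Proof of Theorem 4:** Put $\theta=\kappa/(1+\kappa)$, $\alpha=\theta/128$ and $\delta^2=1/T$. Given $\pi$ and $x$, write $H=h(x,\cdot)$ and
$$q_-=\min\{t:\pi(H\le t)\ge\alpha\},\qquad q_+=\max\{t:\pi(H\ge t)\ge\alpha\}.$$
Then $s=q_+-q_-\ge0$. Let $z$ be the $\pi$-mean of $H$ clipped to $[q_-,q_+]$. After seeing $r=d-z$, put
$$R=\max\{s,\ |r|/\theta,\ \delta\},$$
and let $\bar e$ be $e=H-z$ clipped to $[-R,R]$. With $c_0=1/4096$, define
$$\psi=2r\bar e-\tfrac\theta2\bar e^2-r^2+c_0\theta^2R^2-\delta^2,\qquad \zeta=\tfrac\theta4\bar e^2+\tfrac{c_0}2\theta^2R^2+\delta^2.$$
The concave function $2re-\theta e^2$ has its maximum at $e=r/\theta\in[-R,R]$, so clipping cannot decrease it. Hence
$$\gamma^{-2}e^2-v^2=2re-\theta e^2-r^2\le\psi-2\zeta+3\delta^2. \tag{8}$$

We verify (6). The clipped $H$, minus $z$, has mean zero. The function $\bar e$ exceeds it by an amount in $[0,R]$ on $\{H>q_+\}$, by an amount in $[-R,0]$ on $\{H<q_-\}$, and by zero elsewhere. Both sets have probability below $\alpha$. Also, one of $q_\pm$ is at least $s/2$ from $z$. It follows that
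$$|\mathbb E_\pi\bar e|\le\alpha R,\qquad \mathbb E_\pi\bar e^2\ge\alpha s^2/4.$$
Let $Y=2r\bar e-\theta\bar e^2/2$. Then $|\lambda Y|\le1$ and $Y^2\le32r^2+2\theta\bar e^2$. Using $\exp(t)\le1+t+t^2$ for $|t|\le1$,
$$\lambda^{-1}\log\mathbb E_\pi\exp(\lambda Y)\le\frac{|r|\theta R}{64}+\frac{r^2}4-\frac{\theta^2s^2}{2048}\le\frac{r^2}2+c_0\theta^2R^2-2c_0\theta^2s^2.$$
Since $\theta^2R^2\le r^2+\theta^2s^2+\delta^2$, adding $-r^2+c_0\theta^2R^2-\delta^2$ leaves a nonpositive quantity. This proves (6).

For the code, write $a=\theta R^2$, $u=\bar e/R$ and $\sigma=r/(\theta R)$, so that $|u|,|\sigma|\le1$. In a given convex combination, let $\bar a$ be the mean of $a$, and let $\mathbb E'$ denote the mean after reweighting the terms in proportion to $a$. Then
$$\psi=\bar a\,\mathbb E'\big[2\sigma u-\tfrac12u^2\big]+\text{const},\qquad \zeta=\bar a\big(\tfrac14Q+\tfrac{c_0}2\theta\big)+\delta^2,$$
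where $Q(w)=\mathbb E'u(w)^2$.

Sample $N$ terms independently from the reweighted distribution, and put $\Lambda=\log(8|W|)$. Both $\sigma u(w)$ and $u(w)^2$ lie in $[-1,1]$ and have second moment at most $Q(w)$. By Bernstein's inequality and a union bound, some sample reproduces all their means to within
$$\sqrt{2Q(w)\Lambda/N}+2\Lambda/N.$$
For $N=\lceil CL^2\Lambda/\theta\rceil$ with $C$ large, this changes $\psi$ and $\zeta$ by at most $\zeta/(20L)$.

Record $\bar a$, the constants, and $(x,z,R,\sigma)$ for each sampled term. These quantities and $1/R$ are at most $CT$ in size, and $\zeta\ge1/T$. So $C\log T$ bits for each again suffice, and the code has $C\kappa^{-1}\log^4T$ bits. Lemma 2 and (8) complete the proof. ■

### 3.3 Neural Networks

**Theorem 5 (Rectified Linear Unit)** *Let $h(x,w)=(x^Tw)_+$, with $x$ and $w$ in the unit ball of $\mathbb R^n$ and $n\ge3$.*

*(a) If $C\log T\le P\le T$, then*
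$$c\,(T/P)^{\frac{n-1}{n+2}}-1\ \le\ B_0(T,P)\ \le\ (T/P)^{\frac{n-1}{n+2}}\log^CT.$$
*The lower bound holds for every $P>0$. The upper bound is attained by a filter that has unit gain and penalty $P$ for all networks $\sum_j\alpha_j(x^Tw_j)_+$ with $|w_j|\le1$ and $\sum_j|\alpha_j|\le1$, of any width.*

*(b) If $0<\kappa\le1$ and $T\ge P\kappa^{-6}$, then $B_\kappa(T,P)\ge c/\kappa-1$.* ■

Thus, up to logarithms, one unit needs as much memory at unit gain as an arbitrarily wide hidden layer. Part (b) shows that the power of $\kappa$ in Theorem 4 cannot be improved.

We use two known facts.

1. With $\nu$ uniform on the unit sphere, the operator $g\mapsto\int(x^Tw)_+g(w)\,d\nu(w)$ multiplies spherical harmonics of even degree $j\ge2$ by a nonzero number whose magnitude has order $j^{-(n+2)/2}$ [15, Appendix D].
2. For every probability measure $\pi$ on the sphere and every $N\ge2$, there is one with at most $N$ atoms that changes $\int|x^Tw|\,d\pi(x)$ by at most $CN^{-(n+2)/(2n-2)}\sqrt{\log N}$, uniformly over $|w|\le1$ [16, 17].

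**Proof of Theorem 5:** (a) The harmonics of even degrees between $2$ and $l$ span a space of dimension at least $cl^{n-1}$. A function $g$ in its $L^2(\nu)$ unit ball has mean zero and $\|g\|_1\le1$, so its image under the operator lies in $K-K$. By the first fact, $K-K$ contains a ball of that dimension and radius $cl^{-(n+2)/2}$. Lemma 1(c), with $l$ of order $(T/P)^{1/(n+2)}$, gives the lower bound. For bounded $T/P$ the bound is trivial.

For the upper bound, consider the model $\alpha(x^Tw)_+$ with $|\alpha|\le1$, and let $x_1,\dots,x_N$ be $\epsilon$-independent for it. By the Gilbert–Varshamov bound, at least $e^{N/8}$ of the functions $\frac1N\sum_j\pm(x_j^Tw)_+$ are at mutual uniform distance at least $\epsilon/2$.

Since $t_+=(t+|t|)/2$, each is a linear function plus a difference of two integrals of $|x^Tw|$ against measures of mass at most one. By the second fact and rounding, each can be described to within $\epsilon/5$ by
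$$C\epsilon^{-(2n-2)/(n+2)}\log^C(1/\epsilon)$$
bits. The descriptions are distinct, so $D(\epsilon)$ obeys a bound of the same form. Now apply Theorem 3. The statement about wide networks follows from (5).

(b) We may assume $\kappa\le1/32$. Let $m$ be the largest even integer not exceeding $1/(16\kappa)$. Use (4) with $|w_0|=t=1/2$, so that $\tau\ge2/m^2$, and let $\nu$ be uniform on the $m$ inputs.

Split the weights into $m/2$ pairs, choose one from each pair, and mix uniformly. The Gilbert–Varshamov bound supplies $e^{m/16}$ such mixtures with squared distances at least $\tau^2/m^2$. Each has mean variance at most $V=\tau^2/m$. Our assumptions give $8(P/T+\kappa V)<\tau^2/m^2$, so Lemma 1(a) yields $2^{B+1}>e^{m/16}$. ■

Smoothness does not remove the difficulty when there are many inputs. Take $h(x,w)=\tanh(x^Tw)$ with $x\in\{\pm1\}^n$ and $|w|\le1$, and restrict $w$ to $n^{-1/2}\{\pm1\}^n$. This kernel multiplies each of the $N=\binom nl$ parity functions of degree $l\ge1$ by the same number $t_l$. By the central limit theorem and the convergence of Krawtchouk to Hermite polynomials, $Nt_l^2$ tends as $n\to\infty$ to the square of the $l$th normalized Hermite coefficient of tanh.

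That coefficient is nonzero for infinitely many $l$, because tanh is not a polynomial. As in part (a), $K-K$ contains an $N$-dimensional ball of radius $|t_l|$. For each such $l$ and all large $n$, Lemma 1(c) gives
$$B_0(T,P)\ge\tfrac12\tbinom nl-1\qquad\text{whenever }T\ge C_lP\tbinom nl,$$
where $C_l$ depends only on $l$.

## 4 Discussion and Conclusion

The minimax property of LMS extends, with finitely many continuous states, exactly to the bounded models that are linear in finitely many features. For sigmoid networks on an infinite input set, no continuous finite-order filter can replace the infinite-dimensional estimators of [3]. The cause is that unit gain passes from a model to its convex hull, which can be large even when the model has few weights.

The digital results show what exact optimality costs. For a rectified unit with a logarithmic penalty, unit gain requires memory that is a power of the horizon, while any fixed larger gain requires only a power of its logarithm.

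Several questions remain. We have not shown that the $k^{-2}$ gap of Section 2.3 is sharp, and the logarithmic factors in Section 3 are not optimized. The filters of Theorems 3 and 4 sum over a net of weights whose size is exponential in $n$. Which networks admit filters with the same guarantees and a modest running time is left open.
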